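# When the Truth Leaves the Prior: The Exact Extrapolation Range of Physics-Informed Kriging

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed Kriging (PhIK) and its bifidelity version (BiPhIK) take their mean and covariance from simulations whose unknown parameters are drawn from a guessed range. In this work, we ask how far outside that range the true parameters may lie if the reconstruction is still to converge, when observations are added at the maxima of the posterior variance. For one parameter, and models analytic in the Bernstein ellipse of radius $\rho$, we prove that convergence is guaranteed exactly inside the smaller ellipse of radius
$$\exp\left(\frac{(\log\rho)^2}{\operatorname{arccosh}\rho}\right),$$
and we find the exact worst-case rate. For two or more parameters there is no margin at all. We construct a model, entire in both the spatial variables and the parameters, for which the method diverges at every point outside the guessed box while its posterior variance tends to zero. Finally, we prove that a nugget used throughout the active learning restores convergence in the whole domain of analyticity, with the optimal exponent in the bifidelity error.

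## 1 Introduction

Gaussian process regression, or Kriging, reconstructs a field from point observations once a mean and a covariance have been chosen. In PhIK [2], both come from a physical model $u(x;z)$ whose unknown parameters $z$ are treated as random. Yang, Zhu and Li [1] lowered the cost of this step with the bifidelity approximation of [3], and called the result BiPhIK. They bound the difference between the two methods and the violation of linear constraints. These bounds involve the inverse covariance matrix and do not compare either method with the true state.

The last experiment of [1] raises such a comparison. The parameter of the Kuramoto–Sivashinsky equation is sampled from $[30,36]$, although its true value is $37.545$. The ensemble mean is wrong by more than 140%, yet nine observations bring the error of PhIK to about 11%. The method thus extrapolates in a parameter that it never estimates. How wrong can the guessed range be before further observations stop repairing it? We study this question for the active learning rule of [1, 2], which observes where the posterior variance is largest. To our knowledge it has not been considered before.

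Three lines of work are related.

(a) In kernel interpolation the rule is called P-greedy [4, 5], and its error bounds apply to targets in the native space of the kernel. Results outside that space concern, for example, typical sample paths [6] or Sobolev kernels [7]. Our centered target lies in the native space only if evaluation at the true parameter is bounded in mean square on the span of the centered model outputs. This already fails for $u=e^{xz}$.

(b) The rule is also a greedy reduced basis algorithm, or pivoted Cholesky factorization. The theory of such algorithms [8–11] controls the error on the training set. For Kolmogorov widths of order $\rho^{-N}$, the best general rates we know of are $(2/\rho)^N$ [8] and, recently, $\rho^{-N/2}$ [11]. The interpolation weights obey a classical bound of order $2^N$ [12], which Kahan's matrices [13] approach.

(c) Extrapolation of analytic functions is analyzed by Demanet and Townsend [14] and Trefethen [15], and in high dimensions by Adcock, Brugiapaglia and Wang [16]. It also underlies eigenvector continuation [17]. In these works the target parameter is given. PhIK does not know it, and extrapolates with whatever weights the greedy sites produce.

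In this work, we determine the extrapolation range exactly, for one parameter (Theorem 2.1) and for several (Theorem 2.2). The upper bounds rest on a sharp inequality showing that the Kriging weights can grow only when the variance falls. The lower bounds hide a polynomial of high degree in the nearly singular direction of a Kahan matrix. We then show that regularized active learning removes the obstruction for both PhIK and BiPhIK (Theorem 2.4).

## 2 Methodology

We first recall the methods and specify the models and ensembles. We then state the error estimates, without and with regularization.

### 2.1 PhIK, BiPhIK and active learning

Let $D$ be a compact subset of $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We scale the guessed parameter range to $I_z=[-1,1]^p$. Statistics are computed with a probability measure $\nu'$ on $I_z$, typically the empirical measure of samples $z^1,\dots,z^M$. Put
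$$\mu(x)=\int u(x;z)\,d\nu'(z),\qquad f_x=u(x;\cdot)-\mu(x).\tag{2.1}$$
For sites $x_1,\dots,x_N$, let $\mathbf C_{ij}=\langle f_{x_i},f_{x_j}\rangle_{\nu'}$ and $\mathbf c(x)_i=\langle f_{x_i},f_x\rangle_{\nu'}$, with inner products in $L^2(\nu')$. Given observations $y_i$ and a nugget $\eta^2\ge0$, the posterior mean is
$$\hat y_N(x)=\mu(x)+\sum_{i=1}^Nw_i(x)\big(y_i-\mu(x_i)\big),\qquad \mathbf w(x)=(\mathbf C+\eta^2\mathbf I)^{-1}\mathbf c(x).\tag{2.2}$$
These weights attain the minimum in the formula for the posterior variance,
$$\hat s_N^2(x)=\min_{\mathbf w\in\mathbb R^N}\Big\{\Big\|f_x-\sum_iw_if_{x_i}\Big\|_{\nu'}^2+\eta^2\|\mathbf w\|_2^2\Big\}.\tag{2.3}$$
Normalizing the covariance by $M-1$, as in [1], only rescales $\hat s_N$ and $\eta$. BiPhIK is obtained by replacing $u$ in (2.1) with a bifidelity approximation $u_B$.

**Algorithm 1 (active learning).** Start with no sites. For $k=0,1,\dots$:

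1. Compute $\sigma_k=\max_{x\in D}\hat s_k(x)$. If $\sigma_k=0$, stop and keep the current predictor from then on.
2. Let $x_{k+1}$ be any maximizer, and observe the state there. Sites may repeat if $\eta>0$.

By (2.3), $\sigma_k$ is nonincreasing. If the true state is $u(\cdot\,;z^*)$ and $y_i=u(x_i;z^*)$, the prediction error is $e_N(x;z^*)$, where
$$e_N(x;z)=u(x;z)-\mu(x)-\sum_iw_i(x)\big(u(x_i;z)-\mu(x_i)\big).\tag{2.4}$$
We write
$$E_N(z^*)=\max_{x\in D}|e_N(x;z^*)|,\qquad \lambda_N(x)=1+\|\mathbf w(x)\|_1 .$$
For PhIK with $\eta=0$, the function $e_N(x;\cdot)$ is the residual of $u(x;\cdot)$ after orthogonal projection in $L^2(\nu')$ onto $\operatorname{span}\{1,u(x_1;\cdot),\dots,u(x_N;\cdot)\}$, and $\hat s_N(x)$ is its norm.

### 2.2 Analytic models and ensembles

For $\zeta\in\mathbb C$, let $r(\zeta)=|\zeta+\sqrt{\zeta^2-1}|$, with the root chosen so that $r\ge1$. For $z\in\mathbb C^p$, let $r(z)=\max_lr(z_l)$. Then $I_z=\{r=1\}$, and $\mathcal E_\rho=\{r<\rho\}$ is the Bernstein ellipse, or polyellipse, of radius $\rho$.

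Let $\Omega\subset\mathbb C^p$ be a connected open set containing $I_z$. A *model on $\Omega$* is a continuous function $u:D\times\Omega\to\mathbb C$ that is holomorphic in $z$ and real on $D\times I_z$. Real values of $z^*$ are the physically relevant ones, but (2.4) makes sense on all of $\Omega$.

The *prior* $\nu$ is a product of probability measures on $[-1,1]$ whose densities are bounded above and below by positive constants. There is a constant $A=A(\nu)$ such that every polynomial $P$ of total degree at most $K$ satisfies
$$|P(z)|\le A(K+1)^p\,r(z)^K\,\|P\|_\nu,\qquad z\in\mathbb C^p.\tag{2.5}$$
This follows from the Cauchy–Schwarz inequality and the bound $\sqrt{2k+1}\,r(\zeta)^k$ for the normalized Legendre polynomial of degree $k$.

A fixed ensemble has a covariance of finite rank, so its size must grow with $N$. For an integer $L\ge2$, we call $\nu'$ *$L$-accurate* if
$$|\langle P,Q\rangle_{\nu'}-\langle P,Q\rangle_\nu|\le L^{-1}\|P\|_\nu\|Q\|_\nu\tag{2.6}$$
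for all real polynomials of total degree at most $L$. A sequence $(\nu_N)$ is *admissible* if $\nu_N$ is $\lceil N\log N\rceil$-accurate for all large $N$.

Exact statistics, $\nu_N=\nu$, are admissible. So, almost surely, are Monte Carlo ensembles of $M_N\ge N^{2p+3}$ independent samples from $\nu$. To see this, we argue as in [19]. For independent positive semidefinite $n\times n$ matrices with mean $\mathbf I$ and norm at most $\kappa$, the matrix Chernoff bound [18] states that an average of $M$ of them deviates from $\mathbf I$ by more than $\epsilon\le1$ with probability at most $2ne^{-\epsilon^2M/(3\kappa)}$. Apply it to the empirical Gram matrix of the orthonormal polynomials, with $\epsilon=1/L$, $n\le(L+1)^p$ and, by (2.5), $\kappa=A^2(L+1)^{2p}$. The resulting probabilities are summable in $N$.

### 2.3 Error estimate without regularization

In this subsection $\eta=0$ and $(\nu_N)$ is any admissible sequence. The quantities $E_N$ and $\sigma_N$ refer to $N$ steps of Algorithm 1 for PhIK with $\nu'=\nu_N$.

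**Theorem 2.1 (one parameter).** *Let $p=1$ and $1<\rho<\infty$. For $z^*\in\mathcal E_\rho$, put $t=\log r(z^*)/\log\rho$, and define*
$$G(t)=\max_{0\le\theta\le1/\rho}\theta^{1-t}\big(1+\sqrt{1-\theta^2}\big)^t,\qquad r_*=\exp\left(\frac{(\log\rho)^2}{\operatorname{arccosh}\rho}\right).$$

*(a) Every model on $\mathcal E_\rho$ satisfies*
$$\limsup_{N\to\infty}E_N(z^*)^{1/N}\le G(t).\tag{2.7}$$
*Moreover, $G(t)<1$ if and only if $r(z^*)<r_*$.*

*(b) For $D=\mathbb T^d$, there is a single model on $\mathcal E_\rho$ for which (2.7) is an equality at every $z^*\in\mathcal E_\rho\setminus I_z$, and*
$$\limsup_{N\to\infty}E_N(z^*)=\infty\qquad\text{whenever }r_*\le r(z^*)<\rho .$$

**Theorem 2.2 (several parameters).** *Let $p\ge2$.*

*(a) For every model, there are $C,c>0$ such that $\sigma_N+\max_{z^*\in I_z}E_N(z^*)\le Ce^{-cN^{1/p}}$ for all large $N$.*

*(b) For $D=\mathbb T^d$, there is a single model on $\mathbb C^p$ such that*
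$$\limsup_{N\to\infty}E_N(z^*)=\infty\qquad\text{for every }z^*\notin I_z .$$

The models in both parts (b) are $C^\infty$ in $x$, and entire in $x$ if $d\ge2$. They do not depend on the admissible sequence, and they do not rely on ties in Algorithm 1. Since $\sigma_N\to0$, the posterior variance gives no warning of the failure. Parts (a) are proved in Appendix A and parts (b) in Appendix B.

**Corollary 2.3.** *On $D=\mathbb T^d$, PhIK converges at every $z^*\in\mathbb C^p$ for every model that is entire in $(x,z)$ if and only if $p=1$ or $d=1$.*

*Proof.* If $p=1$, use Theorem 2.1(a) and $r_*\sim\rho/2$ as $\rho\to\infty$. If $d=1$, truncate the Taylor series in $x$ after $\lfloor N/2\rfloor$ terms. Lemma A.2 then gives $\sigma_N^{1/N}\to0$, and (A.4) gives convergence. The remaining case is Theorem 2.2(b). ∎

We note two extensions. First, parts (a) still hold if Algorithm 1 starts from $N_0$ prescribed sites, as in [1], provided their covariance matrix under $\nu$ is nonsingular. Indeed, $\nu_N\to\nu$ weakly, so the weights for these sites stay bounded. The later steps are Algorithm 1 applied to the model $e_{N_0}$, and our estimates depend on a model only through its bounds on compact sets.

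Second, for exact or Monte Carlo statistics, Theorem 2.1 is conformally invariant; the change of variables is the one used for quadrature in [20]. Let $\Omega\subsetneq\mathbb C$ be simply connected and symmetric about the real axis. Choose $\rho$ so that $\pm1$ have the same hyperbolic distance in $\mathcal E_\rho$ as in $\Omega$. Composing symmetric Riemann maps gives a conformal map $\Psi:\mathcal E_\rho\to\Omega$ that preserves $[-1,1]$. Reparametrizing by $\Psi$ leaves PhIK unchanged and keeps the prior density bounded above and below. The exact region of guaranteed convergence for models on $\Omega$ is therefore $\Psi(\mathcal E_{r_*})$.

### 2.4 Error estimate with regularization

A nugget is mentioned in [1] as a remedy for ill-conditioning. The next theorem shows that it also enlarges the region of convergence in exact arithmetic. We allow $u_B$ to be any continuous real function on $D\times\operatorname{supp}\nu'$ with
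$$|u_B-u|\le\eta\quad\text{on }D\times\operatorname{supp}\nu'.\tag{2.8}$$
PhIK is the case $u_B=u$. For BiPhIK, it suffices that $\eta$ be at least the uniform bifidelity error $\delta_2$ of [1].

**Theorem 2.4.** *Let $p\ge1$, let $u$ be a model on $\Omega$, and put $\ell=\log(1/\eta)$. Assume (2.8), and let $\nu'$ be $\lceil\ell^2\rceil$-accurate. Run Algorithm 1 with nugget $\eta^2$, and stop at the first $N$ with $\sigma_N\le\eta e^{\sqrt\ell}$. Then the following hold as $\eta\to0$.*

*(a) $N=O(\ell^p)$, and for every $z^*\in\Omega$ there is $\omega>0$ such that $E_N(z^*)=O(\eta^\omega)$.*

*(b) If $\Omega=\mathcal E_\rho$ and $t=\log r(z^*)/\log\rho$, then*
$$N\le\frac{1+o(1)}{p!}\left(\frac{\ell}{\log\rho}\right)^p,\qquad E_N(z^*)\le\eta^{1-t-o(1)}.$$

*The same bounds hold if each observation has an error of at most $\eta$.*

The proof is in Appendix A. The procedure needs no knowledge of $\Omega$ or $z^*$, and no inverse covariance matrix enters the bounds. For $p=1$, the resulting rate per observation is $r(z^*)/\rho$, which is smaller than $G(t)$ at every point outside $I_z$.

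The exponent $1-t$ cannot be improved under (2.8). The argument adapts that of [14].

**Theorem 2.5.** *Let $D$ be infinite and $z^*\in\mathcal E_\rho\setminus I_z$. Consider any deterministic method that uses $u_B$ and finitely many adaptively chosen observations. For small $\eta$, there is a pair $u,u_B$ satisfying (2.8), with $|u|\le1$ on $D\times\mathcal E_\rho$, on which its uniform error is at least $\eta^{1-t}/(4\rho)$.*

*Proof.* Take $u_B=0$ and run the method on zero observations. Let $\chi$ be a continuous real function that vanishes at the chosen sites and has $\max|\chi|=1$. Choose $l$ with $r(z_l^*)=r(z^*)=:r$, and put $K=\lfloor\ell/\log\rho\rfloor$. With $T_K$ the Chebyshev polynomial, the two models $\pm\eta\chi(x)T_K(z_l)$ satisfy the assumptions and produce the same data. For one of them the error is at least
$$\eta|T_K(z_l^*)|\ge\eta(r^K-r^{-K})/2\ge\eta r^K/4\ge\eta^{1-t}/(4\rho).\qquad∎$$

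## 3 Examples

The following examples evaluate the formulas above. They involve no simulations.

### 3.1 Size of the critical ellipse

Table 1 compares three guaranteed radii for $p=1$. The first is what Lemma A.3 yields from the earlier estimates $\sigma_N\le\min(2/\rho,\rho^{-1/2})^Ne^{o(N)}$ and $\lambda_N\le2^N$.

**Table 1.** Radius of the ellipse of guaranteed convergence.

| $\rho$ | 1.2 | 2 | 4 | 10 |
|---|---|---|---|---|
| From the estimates of [8, 11, 12] | 1.02 | 1.26 | 2 | 5 |
| Exact, without a nugget ($r_*$) | 1.05 | 1.44 | 2.54 | 5.88 |
| With a nugget | 1.2 | 2 | 4 | 10 |

As $\rho\to1$, we have $r_*-1\sim(\rho-1)^{3/2}/\sqrt2$. For models with a narrow region of analyticity, the unregularized method is therefore guaranteed only a vanishing fraction of the available margin.

### 3.2 Heat conduction

Consider $-(\kappa u')'=1$ on $D=[0,1]$ with zero boundary values. Let $\kappa=1+z\chi(x)/2$, where $\chi$ is real and $|\chi|\le1$. By the Lax–Milgram lemma, $u$ is a model on the strip $|\operatorname{Re}z|<2$, which contains $\mathcal E_\rho$ for $\rho=2+\sqrt3$. With $z$ sampled from $[-1,1]$, Theorem 2.1 gives geometric convergence for real $|z^*|\le1.40$. Theorem 2.4 gives convergence for all real $|z^*|<2$.

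### 3.3 Kuramoto–Sivashinsky equation

For the parameter values of [1], scaling gives $z^*=1.515$ and $r(z^*)\approx2.653$. Active learning is guaranteed to recover this state if the solution is a model on $\mathcal E_\rho$ with $\rho\ge4.21$. With a nugget, analyticity in any neighborhood of the real segment $[30,37.545]$ suffices. We have not determined $\rho$ for this equation, and the experiment in [1] itself uses fixed sites.

## 4 Conclusion

In this work, we determined how much error in the prior range PhIK with active learning can correct. With one parameter, the guaranteed region is an explicit ellipse strictly inside the ellipse of analyticity. With several parameters, it is only the prior box. Regularized active learning extends it to the whole domain of analyticity and tolerates bifidelity error with the optimal exponent.

These are worst-case results in exact arithmetic, and we have not optimized the ensemble size. It remains open whether the divergence occurs for standard parametric PDEs, and how the discrepancy process in the CoKriging variants of [1] changes the range.

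## Appendix A. Proofs of Theorems 2.1(a), 2.2(a) and 2.4

We begin with three lemmas. The first refines the classical bound $2^N$.

**Lemma A.1.** *Let $\eta=0$ and $\sigma_0\le1$. The sites of Algorithm 1 satisfy, for every $x\in D$ and $N\ge1$,*
$$\lambda_N(x)\le\Big(1+\sqrt{1-\hat s_N(x)^{2/N}}\Big)^N.$$

*Proof.* One Gram–Schmidt step gives
$$e_{k+1}(x;\cdot)=e_k(x;\cdot)-\beta\,e_k(x_{k+1};\cdot),\qquad \beta^2\sigma_k^2=\hat s_k^2(x)-\hat s_{k+1}^2(x).$$
The new weight vector is $(\mathbf w(x)-\beta\mathbf w(x_{k+1}),\beta)$, so
$$\lambda_{k+1}(x)\le\lambda_k(x)+|\beta|\lambda_k(x_{k+1}).\tag{A.1}$$
Put $\theta=\hat s_N(x)^{1/N}$. Since $|\beta|\le1$, we have $\lambda_N\le2^N$, which settles $\theta=0$. If $\theta=1$, every $\beta$ at $x$ vanishes and $\lambda_N(x)=1$.

Otherwise, fix this $\theta$ and define
$$\gamma=(1-\theta^2)^{-1/2}-1>0,\qquad H(v)=v^\gamma\big(1+\sqrt{1-v^2}\big).$$
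Since $vH'(v)/H(v)=\gamma+1-(1-v^2)^{-1/2}$, the maximum of $H$ on $[0,1]$ is $H(\theta)$.

Let $Q_k=\sup_{x'}\lambda_k(x')\hat s_k(x')^\gamma$, so that $Q_0\le1$. For any $x'$ with $\hat s_k(x')>0$, put $v=\hat s_{k+1}(x')/\hat s_k(x')$. Because $\hat s_k(x')\le\sigma_k=\hat s_k(x_{k+1})$, inequality (A.1) gives
$$\lambda_{k+1}(x')\hat s_{k+1}(x')^\gamma\le v^\gamma\left[Q_k+\sqrt{1-v^2}\left(\frac{\hat s_k(x')}{\sigma_k}\right)^{1+\gamma}Q_k\right]\le H(\theta)Q_k.$$
The left side vanishes if $\hat s_k(x')=0$. Hence $Q_N\le H(\theta)^N$. Dividing by $\hat s_N(x)^\gamma=\theta^{N\gamma}$ finishes the proof. ∎

The second lemma is a determinant argument in the spirit of [9, 11], applied to the unit triangular factor.

**Lemma A.2.** *Let $\eta\ge0$ and $0\le k<N$. If every $f_x$ lies within distance $\epsilon$ of a subspace of $L^2(\nu')$ of dimension at most $k$, then*
$$\sigma_N\le N^{k/(N-k)}(N\epsilon^2+\eta^2)^{1/2}.$$

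*Proof.* Assume $\sigma_N>0$. Elimination in the order of selection gives
$$\mathbf C+\eta^2\mathbf I=\mathbf U^\top\operatorname{diag}(\sigma_{i-1}^2+\eta^2)\,\mathbf U\succeq\sigma_N^2\,\mathbf U^\top\mathbf U,$$
with $\mathbf U$ unit upper triangular. For $i<j$, the entry $U_{ij}$ is the posterior covariance of $x_i$ and $x_j$ after $i-1$ steps, divided by $\sigma_{i-1}^2+\eta^2$. Thus $|U_{ij}|\le1$.

The singular values of $\mathbf U$ are therefore at most $N$, and their product is $1$. It follows that the $(k+1)$-th largest is at least $N^{-k/(N-k)}$.

On the other hand, let $\Pi$ be the orthogonal projection onto the given subspace. The condition $\sum_iw_i\Pi f_{x_i}=0$ has codimension at most $k$ and implies $\mathbf w^\top\mathbf C\mathbf w\le N\epsilon^2\|\mathbf w\|_2^2$. So the $(k+1)$-th largest eigenvalue of $\mathbf C+\eta^2\mathbf I$ is at most $N\epsilon^2+\eta^2$. Comparing the two bounds proves the lemma. ∎

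The third lemma is a sampled form of the classical two-constants estimate; compare [14, 15].

**Lemma A.3.** *Let $1<R_0<R$. Let $g$ be holomorphic near $\overline{\mathcal E_R}$, bounded by $B>0$ on $\overline{\mathcal E_R}$, and real on $I_z$. There are real polynomials $P_K$ of total degree at most $K$ such that, for $r(z)\le R_0$,*
$$|g(z)-P_K(z)|\le CB(K+1)^p\big(r(z)/R\big)^K.\tag{A.2}$$
*If $\nu'$ is $L$-accurate and $t_R=\log r(z)/\log R$, then also*
$$|g(z)|\le CL^{2p}B^{t_R}\big(\|g\|_{\nu'}+BR^{-L}\big)^{1-t_R}.\tag{A.3}$$
*The constant $C$ depends only on $\nu$, $R_0$ and $R$.*

*Proof.* The coefficient of the tensor Chebyshev polynomial $T_\alpha$ in $g$ is at most $2^pBR^{-|\alpha|}$ in modulus, by the univariate bound [22, Theorem 8.1] in each variable. Also $|T_\alpha(z)|\le r(z)^{|\alpha|}$. Summing over $|\alpha|>K$ gives (A.2).

For $K\le L$, (2.6) gives $\|P_K\|_\nu\le\sqrt2\|P_K\|_{\nu'}$. Combining this with (2.5), and with (A.2) on $I_z$ and at $z$, we obtain
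$$|g(z)|\le C(K+1)^{2p}r(z)^K\big(\|g\|_{\nu'}+BR^{-K}\big).$$
Let $\beta=\|g\|_{\nu'}/B+R^{-L}$. If $\beta\ge1$, then (A.3) follows from $|g|\le B$. Otherwise take $K=\lfloor\log(1/\beta)/\log R\rfloor\le L$. Then $r(z)^K\le\beta^{-t_R}$ and $R^{-K}\le R\beta$, which gives (A.3). ∎

We now prove the theorems.

**Proof of Theorems 2.1(a) and 2.2(a).** Scaling $u$ changes neither the sites nor the weights, so assume $|u|\le1$ on $D\times I_z$. Fix $R>r(z^*)$ with $\overline{\mathcal E_R}\subset\Omega$, and let $L=\lceil N\log N\rceil$.

By (2.4), $|e_N(x;\cdot)|\le C\lambda_N(x)$ on $\overline{\mathcal E_R}$. With $\theta=\hat s_N(x)^{1/N}$, Lemmas A.1 and A.3 give
$$|e_N(x;z^*)|\le CL^{2p}\left\{\Big[\theta^{1-t_R}\big(1+\sqrt{1-\theta^2}\big)^{t_R}\Big]^N+2^NR^{-(1-t_R)L}\right\}.\tag{A.4}$$
The last term decays faster than any geometric sequence.

Centering is a contraction in $L^2(\nu')$. By (A.2), every $f_x$ therefore lies within $C(K+1)^pR^{-K}$ of the centered polynomials of degree at most $K$. This space has dimension at most $\binom{K+p}{p}-1$.

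Let $p=1$. Lemma A.2 with $k=K=\lfloor(1-\delta)N\rfloor$ gives $\limsup\sigma_N^{1/N}\le R^{-(1-\delta)}$ for every $0<\delta<1$ and $1<R<\rho$. Hence $\limsup\sigma_N^{1/N}\le1/\rho$. Inserting this in (A.4) and letting $R\to\rho$ proves (2.7).

The substitution $\theta=1/\cosh a$ gives
$$G(t)=\max_{a\ge a_0}\frac{e^{ta}}{\cosh a},\qquad a_0=\operatorname{arccosh}\rho.\tag{A.5}$$
By convexity, $(\log\cosh a)/a$ is increasing. So $G(t)<1$ exactly when $t<(\log\rho)/a_0$, that is, when $r(z^*)<r_*$.

Let $p\ge2$, and take the largest $K$ with $\binom{K+p}{p}\le N/2$. Lemma A.2 gives $\sigma_N\le Ce^{-cN^{1/p}}$. Then (A.4) with $t_R=0$ gives the bound on $I_z$. ∎

**Proof of Theorem 2.4.** Fix $R>1$ with $\overline{\mathcal E_R}\subset\Omega$, and fix $\delta>0$. Put $K=\lceil\ell/\log R\rceil$ and $k=\binom{K+p}{p}$. By (2.8) and (A.2), the centered functions $f_x$ formed from $u_B$ lie within $C\ell^p\eta$ of a space of dimension at most $k$.

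For $N'=\lceil(1+\delta)k\rceil$, Lemma A.2 gives $\sigma_{N'}\le\ell^{O(1)}\eta$. This is below $\eta e^{\sqrt\ell}$ for small $\eta$, so $N\le N'$. The bound on $N$ in (a) follows, and the one in (b) follows on letting $\delta\to0$ and $R\to\rho$.

At the stopping time, (2.3) gives $\|\mathbf w(x)\|_2\le\sigma_N/\eta\le e^{\sqrt\ell}$. This use of the nugget to bound the weights is familiar from misspecified Gaussian process bandits [21]. Hence $\lambda_N(x)\le C\ell^pe^{\sqrt\ell}$. By (2.3), (2.4) and (2.8), the holomorphic function $g=e_N(x;\cdot)$ satisfies
$$\|g\|_{\nu'}\le\sigma_N+\eta\lambda_N(x),\qquad |g|\le C\lambda_N(x)\ \text{ on each compact subset of }\Omega.$$
Lemma A.3 with $L=\lceil\ell^2\rceil$ now gives, locally uniformly in $\mathcal E_R$,
$$E_N(z)\le C\ell^{5p}e^{\sqrt\ell}\,\eta^{1-t_R}.$$
Letting $R\to\rho$ proves (b).

For (a), the same estimate gives $|g|\le C\eta^{1/2}$ on a small complex ball about $0$. Hadamard's three-circles theorem, applied on complex lines, gives
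$$\sup_{B_{2s}}|g|\le\Big(\sup_{B_s}|g|\,\sup_{B_{4s}}|g|\Big)^{1/2}$$
for concentric balls of radii $s$, $2s$ and $4s$. Join $0$ to $z^*$ by a path in $\Omega$, take $s$ small, and apply this at $J$ centers spaced at most $s$ apart along the path. With $\beta=2^{-J}$ we get
$$|g(z^*)|\le C\eta^{\beta/2}\lambda_N(x)^{1-\beta}=O(\eta^{\beta/3}).$$

Finally, observation errors add at most $\eta\lambda_N(x)=\eta^{1-o(1)}$ to the error. ∎

## Appendix B. Proofs of Theorems 2.1(b) and 2.2(b)

Let $\phi_0=1,\phi_1,\dots$ be the tensor-product orthonormal polynomials of $\nu$, listed by nondecreasing total degree. Let $\pi_{l,K}$ be the one of degree $K$ that depends on $z_l$ alone. Szegő's theorem [23, Theorem 12.1.2] applies to densities bounded above and below. It shows that, for $z_l\notin[-1,1]$,
$$|\pi_{l,K}(z)|\,/\,r(z_l)^K\ \text{ has a positive finite limit as }K\to\infty.\tag{B.1}$$

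We treat the two theorems together. The model is a sum of blocks, each specified by an offset $m\ge1$, a size $n$ and a label.

* **Case I** ($p=1$). The label is a number $a\ge a_0=\operatorname{arccosh}\rho$. Put $l=1$, $\theta=1/\cosh a$ and $K=\lceil an/\log\rho+n^{3/4}\rceil$.
* **Case II** ($p\ge2$, $\rho=\infty$). The label is $l\in\{1,\dots,p\}$. Put $\theta=\exp(-n^{-1/3})$ and $K=\lceil n^{3/4}\rceil$.

In both cases, set
$$\varepsilon=e^{-n^{2/3}},\qquad\Delta=\varepsilon\theta^n,\qquad\psi=\pi_{l,K},\qquad K'=\deg\phi_{m+n}.$$
Suppose $m\le\log n$. In Case I, $K'=m+n$ and $a>\log\rho$. In Case II, $K'=O(\sqrt n)$. So for a fixed label,
$$\limsup_{n\to\infty}K'/K<1,\qquad K\le n\log n\ \text{ for large }n.\tag{B.2}$$

**Lemma B.1.** *Fix the label, $m$, and $1<R<\rho$. For all large $n$, there are real polynomials $g_0,\dots,g_n\in\operatorname{span}\{\phi_m,\dots,\phi_{m+n},\psi\}$ with the following properties, where $W_k=\operatorname{span}\{g_j:j<k\}$ and distances and projections are taken in $L^2(\nu)$.*

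*(i) $\operatorname{dist}(g_k,W_k)=\varepsilon\theta^k$, and $\operatorname{dist}(g_j,W_k)^2\le(1-4/n)\varepsilon^2\theta^{2k}$ for $j\ne k$.*

*(ii) The residual of $g_n$ after projection onto $W_n$ has $\psi$-coefficient at least $3\Delta/n$.*

*(iii) $|g_j(z)|\le\sqrt\varepsilon$ for all $j$ and all $z$ with $r(z)\le R$.*

*Proof.* Let $c=(1-\theta^2-4/n)^{1/2}$, and let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$. Take the columns of a Kahan matrix [13],
$$\mathbf v_j=\theta^j\mathbf e_j-c\sum_{i<j}\theta^i\mathbf e_i .$$
The first $k$ columns span the same space as $\mathbf e_0,\dots,\mathbf e_{k-1}$. Let $d_{jk}$ be the distance of $\mathbf v_j$ from this space. Then $d_{kk}=\theta^k$, and $d_{jk}^2=c^2\theta^{2k}+d_{j,k+1}^2$ for $j>k$. Downward induction on $k$ gives $d_{jk}^2\le(c^2+\theta^2)\theta^{2k}$ for $j>k$. In particular $\|\mathbf v_j\|_2\le1$.

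Define $\mathbf h$ by $h_0=\tau$ and $h_j=\tau c(1+c)^{j-1}\theta^{-j}$ for $j\ge1$, with $\tau>0$ chosen so that $\|\mathbf h\|_2=1$. Summing a geometric series gives
$$\mathbf h\cdot\mathbf v_0=\tau,\qquad\mathbf h\cdot\mathbf v_j=0\quad(j\ge1).$$
In Case I, $(1+c)/\theta\to e^a$, so $\tau/h_n=e^{-(a+o(1))n}$. In Case II, $c\sim\sqrt2\,n^{-1/6}$, so $\tau/h_n\le e^{-n^{5/6}}$ for large $n$. In both cases $h_n$ is the largest entry, and
$$h_n\ge(n+1)^{-1/2}\ge3/n,\qquad\tau(K+1)^pR^K\to0.\tag{B.3}$$

By (B.2), $\psi$ is orthogonal to $\phi_m,\dots,\phi_{m+n}$. The map
$$\mathcal J\mathbf v=\sum_{i=0}^nv_i\phi_{m+i}+(\mathbf h\cdot\mathbf v)\Big(\psi-\sum_{i=0}^nh_i\phi_{m+i}\Big)$$
is therefore an isometry into $L^2(\nu)$: it sends $\mathbf h$ to $\psi$ and acts as the coordinate map on $\mathbf h^\perp$. Put $g_j=\varepsilon\mathcal J\mathbf v_j$. Then (i) holds. The residual in (ii) is $\Delta\mathcal J\mathbf e_n$, whose $\psi$-coefficient is $\Delta h_n$.

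For (iii), let $r(z)\le R$. By (2.5) and (B.3), the second term of $\mathcal J\mathbf v_j$ tends to zero uniformly. In Case I, the first term is at most $A\sum_i\rho^{-i}(m+i+1)R^{m+i}=O(1)$. In Case II, it is at most $A(K'+1)^pR^{K'}=e^{O(\sqrt n)}$. Both bounds are $o(\varepsilon^{-1/2})$. ∎

We now prove the theorems in three steps.

**Step 1: the model.** For $q\ge2$, consider the normalized Fejér kernel
$$F_q(x)=\prod_{i=1}^d\ \sum_{|j|<q}\frac{q-|j|}{q^2}\cos(jx^{(i)}),\qquad x=(x^{(1)},\dots,x^{(d)})\in\mathbb T^d.$$
It is nonnegative, equals $1$ only at $0$, and vanishes at the other points of the grid $(2\pi/q)\mathbb Z^d$. Its translates over this grid sum to $1$.

For $d=1$, the terms $j=\pm1$ and the inequality $1-\cos jx\le j^2(1-\cos x)$ give
$$q^{-1}(1-\cos x)\le1-F_q(x)\le q^2(1-\cos x).$$
It follows that, in any dimension,
$$1-F_{q'}\le d\,q'^3(1-F_q)\qquad(q'\ge q\ge2).\tag{B.4}$$

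In Case I, restrict the labels to a countable dense subset of $[a_0,\infty)$ containing $a_0$. Assign labels to $b=1,2,\dots$ so that each occurs infinitely often, and choose $1<R_b\uparrow\rho$.

We build nested grids $X_b=(2\pi/q_b)\mathbb Z^d\subset\mathbb T^d$ inductively, with $q_b$ a power of two and $X_0=\emptyset$. At stage $b$, choose $m_b\ge1$ larger than the index of every $\phi_i$ used in earlier blocks, including their polynomials $\psi$. Put $n_b=|X_b\setminus X_{b-1}|-1$. Take $q_b$ so large that Lemma B.1 applies with $R=R_b$, that $n_b\ge10$ and $K_b'<K_b\le n_b\log n_b$, and that
$$m_b+|X_{b-1}|\le\log n_b,\qquad d\,q_b^3\sqrt{\varepsilon_b}\le2^{-b}\,\frac{\Delta_\beta}{n_\beta}\quad\text{for all }\beta<b.\tag{B.5}$$
List $X_b\setminus X_{b-1}$ as $\xi_{b,0},\dots,\xi_{b,n_b}$, and define
$$u(x;z)=\sum_{b\ge1}\sum_{j=0}^{n_b}F_{q_b}(x-\xi_{b,j})\,g_{b,j}(z).$$

For real $x$ and $r(z)\le R_b$, block $b$ is bounded by $\sqrt{\varepsilon_b}=\exp(-n_b^{2/3}/2)$. So $u$ is a model on $\mathcal E_\rho$. In $x$, block $b$ is a trigonometric polynomial of degree less than $q_b=O(n_b^{1/d})$ in each variable. Its derivatives therefore cost only powers of $n_b$, and $u$ is $C^\infty$ in $x$. On compact sets of complex $x$, the bound increases by a factor $e^{O(q_b)}$. For $d\ge2$ we have $q_b=o(n_b^{2/3})$, so $u$ is entire in $x$.

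**Step 2: the selected sites.** Fix a large $b$. Let $N=N_b=|X_b|-1$, $\nu'=\nu_N$ and $L=\lceil N\log N\rceil$. We claim that Algorithm 1 selects the nodes $\xi_{\beta,k}$ of $X_b$ in lexicographic order.

Suppose it has selected exactly the nodes preceding $\xi=\xi_{\beta,k}$, where $\beta\le b$. At each node, $u$ equals the polynomial attached to that node plus a combination of polynomials from earlier blocks. So the current projection space is
$$V=\operatorname{span}\{1,\text{ the polynomials preceding }g_{\beta,k}\}.$$
Different blocks are orthogonal in $L^2(\nu)$ to each other and to constants. Hence Lemma B.1(i) holds with $V$ in place of $W_k$.

Write $n=n_\beta$, and let $s$ be the distance from $g_{\beta,k}$ to $V$ in $L^2(\nu')$. All polynomials in the first $b$ blocks have degree at most $L$, and $L\ge n$. By (2.6), passing from $\nu$ to $\nu'$ multiplies squared distances by factors in $[1-1/n,1+1/n]$. Thus $s>\Delta_\beta/2$. Since
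$$(1-4/n)\frac{1+1/n}{1-1/n}\le(1-1/n)^2,$$
every other $g_{\beta,j}$ lies within $(1-1/n)s$ of $V$ in $L^2(\nu')$.

Put $F=F_{q_\beta}(x-\xi)$. Earlier blocks lie in $V$. The coefficients of the other polynomials of block $\beta$ sum to at most $1-F$. For $\beta'>\beta$, the point $\xi$ belongs to $X_{\beta'}$ but is not a node of block $\beta'$, so the coefficients of that block sum to at most $1-F_{q_{\beta'}}(x-\xi)$. By the triangle inequality, Lemma B.1(iii) and (B.4), the current posterior standard deviation satisfies
$$\hat s(x)\le s-(1-F)\Big[\frac sn-\sum_{\beta'>\beta}d\,q_{\beta'}^3\sqrt{\varepsilon_{\beta'}}\Big].$$
By (B.5), the sum is at most $\Delta_\beta/(2n)<s/n$. Since $\hat s(\xi)=s$ and $F<1$ for $x\ne\xi$, the node $\xi$ is the unique maximizer. This proves the claim.

**Step 3: the error.** We drop the index $b$. After $N$ steps, the only unobserved node of the grid is the last one, $\xi_n$. Let $V$ be the projection space at this time. The function $e=e_N(\xi_n;\cdot)$ is the residual of $g_n$ after projection onto $V$ in $L^2(\nu')$. Write $e=e^0+v$, where $e^0$ is the residual in $L^2(\nu)$ and $v\in V$. Then $\|e^0\|_\nu=\Delta$, and (2.6) gives
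$$\|v\|_\nu^2=\langle e,v\rangle_\nu-\langle e,v\rangle_{\nu'}\le\frac1n\big(\Delta+\|v\|_\nu\big)\|v\|_\nu .$$
So $\|v\|_\nu\le2\Delta/n$. By Lemma B.1(ii), the $\psi$-coefficient of $e$ is at least $\Delta/n$. The rest of $e$ has degree at most $K'$ and norm at most $2\Delta$. With $r=r(z^*)$, (2.5) yields
$$E_N(z^*)\ge\Delta\Big(\frac{|\psi(z^*)|}{n}-2A(K'+1)^pr^{K'}\Big).$$

Fix $z^*\notin I_z$, so that $r>1$. Let $b\to\infty$ through the blocks with one fixed label, chosen in Case II so that $r(z_l^*)=r$. By (B.1) and (B.2), the second term is negligible, and eventually
$$E_{N_b}(z^*)\ge c_0\,\Delta\,r^K/n$$
for some $c_0>0$ independent of $b$.

In Case II, $\Delta=e^{-2n^{2/3}}$ and $K\ge n^{3/4}$. The right side tends to infinity, which proves Theorem 2.2(b).

In Case I, $r^{an/\log\rho}=e^{tan}$. For all large $b$ with label $a$, we get
$$E_{N_b}(z^*)\ge\Big(\frac{e^{ta}}{\cosh a}\Big)^{n}\,r^{n^{3/4}/2}.$$
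By (B.5), $N_b/n_b\to1$. Taking $N_b$-th roots and then the supremum over labels gives $\limsup E_N(z^*)^{1/N}\ge G(t)$, by (A.5). If $r\ge r_*$, then $e^{ta_0}\ge\cosh a_0$, and the blocks with label $a_0$ give $E_{N_b}(z^*)\to\infty$. This proves Theorem 2.1(b). ∎

## References

[1] X. Yang, X. Zhu and J. Li. When bifidelity meets CoKriging: An efficient physics-informed multifidelity method. arXiv:1812.02919.

[2] X. Yang, G. D. Tartakovsky and A. M. Tartakovsky. Physics-information-aided Kriging: Constructing covariance functions using stochastic simulation models. arXiv:1809.03461.

[3] A. Narayan, C. Gittelson and D. Xiu. A stochastic collocation algorithm with multifidelity models. *SIAM J. Sci. Comput.* 36, 2014.

[4] S. De Marchi, R. Schaback and H. Wendland. Near-optimal data-independent point locations for radial basis function interpolation. *Adv. Comput. Math.* 23, 2005.

[5] G. Santin and B. Haasdonk. Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. *Dolomites Res. Notes Approx.* 10, 2017.

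[6] E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479.

[7] T. Ehring, M.-P. Vogel and B. Haasdonk. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262.

[8] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* 43, 2011.

[9] R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.

[10] Y. Maday, O. Mula and G. Turinici. Convergence analysis of the Generalized Empirical Interpolation Method. arXiv:1605.07730.

[11] M. A. Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863.

[12] N. J. Higham. Analysis of the Cholesky decomposition of a semi-definite matrix. In *Reliable Numerical Computation*, Oxford University Press, 1990.

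[13] W. Kahan. Numerical linear algebra. *Canad. Math. Bull.* 9, 1966.

[14] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. arXiv:1605.09601.

[15] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT* 60, 2020.

[16] B. Adcock, S. Brugiapaglia and X. Wang. Into the danger zone: Stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709.

[17] T. Duguet, A. Ekström, R. J. Furnstahl, S. König and D. Lee. Eigenvector continuation and projection-based emulators. arXiv:2310.19419.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[19] A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 2013.

[20] N. Hale and L. N. Trefethen. New quadrature formulas from conformal maps. *SIAM J. Numer. Anal.* 46, 2008.

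[21] I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.

[22] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[23] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.
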